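# The Price of Not Knowing the Loss Function in Robust Causal Domain Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The worst-case optimal forecast in a causal domain adaptation problem can depend on the loss function. We ask how close a single forecast can come to the minimax loss for all loss functions at once, and call the best factor the *price* of the causal graph. For a target with $k\geq3$ values, we characterize the graphs of price 1, allowing latent confounders, several mutable variables and a mutable target. Every other graph has price at least $k$. If there are no confounders, or only one mutable variable, the price is exactly $1$, $k$ or $\infty$, and can be read off the graph. Whenever it is finite in these cases, graph surgery attains it. For binary targets we find a further class of graphs, whose price is finite only because there are two labels.

**Keywords:** domain adaptation, causal graph, minimax decision making, graph surgery, loss invariance

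## 1. Introduction

A predictive model is often built by one party and used by many others. If training and test data have the same distribution, the builder need not know what the users want, because the conditional distribution of the target is optimal for all of them. This fails when some causal mechanisms may change and the users want protection against the worst case.

Consider the example of Subbaswamy et al. [10]. Lung cancer ($X$) and aspirin ($Y$) both affect chest pain ($Z$). Unrecorded smoking ($U$) affects both cancer and the prescription of aspirin, and the prescription policy varies between hospitals. Van Ommen [12] solved the robust Bayes problem [5] for the simplified graph $X\to Y\to Z\leftarrow X$, and found that the Brier and logarithmic scores call for different forecasts. General graphs, with confounders, several mutable variables or a mutable target, were left for future work.

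This raises three questions. On which graphs does the robust forecast depend on the loss? How much does that dependence cost? And what should a builder report when the loss is unknown? We will see that reporting the Brier or logarithmic solution can be worse than minimax by an arbitrarily large factor, even for a choice between treating and not treating. The *graph surgery* forecast of [10] is generally not minimax. Yet on every unconfounded graph it is within a factor $|\mathcal X|$ of minimax for every loss, and no method has a better guarantee on any such graph.

Earlier work gives sufficient conditions for an invariant predictor to be exactly minimax, and examples where it is not [7, 8, 9, 10]. The closest is by Kühne et al. [7], whose conditions cover all strictly consistent losses. Part (i) of our Theorem 1 is a statement of that kind. Our contributions are its converse, which applies to all forecasts, and the value of the price when it exceeds 1.

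Outside the causal setting, exact loss invariance is known for testing between 2-alternating capacities [6], and for certain coarse-data games under symmetric losses [13]. Fröhlich and Williamson [3] show that it fails for general sets of distributions. The goal of serving many losses with one forecast is that of omniprediction [4]. Our lower bounds build models along paths of the graph, as completeness proofs for value of information do [1, 2].

## 2. Problem Definition

A *diagram* is a directed acyclic graph whose vertices are a target $X$, observed features $O$, and unobserved *confounders*, which have no parents. A set $M\subseteq\{X\}\cup O$ is marked *mutable*. The other members of $\{X\}\cup O$ are *stable*. We call $X$ and the confounders *hidden*. The *family* of a vertex consists of the vertex and its parents.

A *model* gives each vertex a finite state space, with $\mathcal X=\{1,\dots,k\}$, and fixes a kernel $P(v\mid \mathrm{pa}(v))$ for each vertex outside $M$. An adversary picks a *policy* $\pi$, which consists of an arbitrary kernel for each mutable vertex. This determines the target domain distribution $P_\pi$.

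### 2.1. Loss Functions and the Price

A loss function $L:\mathcal X\times\mathcal A\to[0,\infty]$ comes with a Bayes act $a_L(q)\in\arg\min_a\sum_xq(x)L(x,a)$ for each $q\in\Delta_{\mathcal X}$. This includes all finite decision problems and all nonnegative proper scoring rules. The minimax loss is

$$V_L=\inf_d\sup_\pi \mathbf E_\pi L(X,d(O)),$$

where $d$ ranges over all decision rules. A *forecast* $Q$ maps observations to $\Delta_{\mathcal X}$. A decision maker who trusts it has worst-case loss

$$R_L(Q)=\sup_\pi \mathbf E_\pi L\bigl(X,a_L(Q(O))\bigr).$$

We call $Q$ *$\rho$-robust* if $R_L(Q)\le\rho V_L$ for every $L$. For given $k$, the *price* of a diagram is the infimum of the $\rho\ge1$ such that each of its models has a $\rho$-robust forecast. The forecast may depend on the entire model.

### 2.2. Graphical Conditions

Link two stable vertices if they share a confounder as a parent. The connected components are the c-components [11] of the stable vertices. Those containing $X$ or a child of $X$ are called *blocks*, and their union is the *core* $D$.

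For a block $E$, let $U_E$ be the set of confounders with a child in $E$. Let $N_E$ be the set of observed variables in the families of members of $E$. Write $U_D$ and $N$ for the unions of these sets over all blocks. Define

$$s_E(x,u_E,n_E)=P(u_E)\prod_{v\in E}P(v\mid\mathrm{pa}(v)),\qquad q_E(x,n_E)=\sum_{u_E}s_E(x,u_E,n_E).$$

The *surgery forecast* depends only on the value $n$ of $N$:

$$Q^{\mathrm s}(x\mid n)\ \propto\ q(x,n):=\prod_E q_E(x,n_E).$$

It is arbitrary where $q(\cdot,n)=0$. It is the conditional distribution of $X$ given $O$ when all mutable kernels are uniform.

A *route* is a directed path from a mutable feature to $D$ with no interior vertex in $D\cup\{X\}$. A mutable feature is *active* if a route starts there. It *reads* $E$ if it has a parent in $U_E$. We call a diagram

- **sealed** if $X$ is stable and no active feature has a parent in $\{X\}\cup U_D$;
- **transparent** if $N_E\subseteq\mathrm{pa}(Y)$ whenever an active $Y$ reads a block $E$;
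- **exposed** if some $Y$ reads a block $E$ and has a route such that either the route ends in $E$, or some stable $W\in N_E$ is not a parent of any mutable vertex on the route.

Sealed diagrams and diagrams without confounders are transparent. An exposed diagram is not transparent, since either $W$ or the last but one vertex of the route lies in $N_E\setminus\mathrm{pa}(Y)$.

## 3. Results

Our main result applies to all diagrams. It is proved in Appendix A.

**Theorem 1 (The price of a diagram)** *Let $k\ge2$.*

*(i) On a sealed diagram, $Q^{\mathrm s}$ is minimax for every loss.*

*(ii) On a transparent diagram with $X$ stable, $Q^{\mathrm s}$ is $k$-robust. On a transparent diagram with $X$ mutable, it is $k^2$-robust, and it is $k$-robust if there are no confounders or $M=\{X\}$.*

*(iii) A diagram that is neither sealed nor exposed has price at least $k$.*

*(iv) If $k\geq3$, an exposed diagram has infinite price.*

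*Parts (iii) and (iv) remain true if the builder may publish any fixed number of forecasts, from which each decision maker selects the best one for their loss.*

So for $k\ge3$, a loss-independent minimax forecast exists in every model if and only if the diagram is sealed. No diagram has a price strictly between $1$ and $k$. For three large classes, the theorem gives the exact price.

**Corollary 2 (Trichotomy)** *Let $k\ge3$, and suppose that*

*(a) there are no confounders; or*

*(b) there is one mutable variable; or*

*(c) $X$ is stable, the active features are pairwise adjacent, and each has a route containing no other mutable vertex.*

*Then the price is $1$ if the diagram is sealed, $k$ if it is transparent but not sealed, and $\infty$ otherwise. Surgery attains every finite price.*

*Moreover, for any diagram with $X$ stable and $M\neq\varnothing$, the largest price over all mutable sets $M'\subseteq M$ is attained by a singleton. It is therefore $1$, $k$ or $\infty$.*

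Case (c) describes a sequence of treatments, each chosen with knowledge of the earlier ones and each having an effect of its own. The proof is in Appendix B.

Table 1 applies the corollary to the lung cancer example. In its third and fourth rows, giving the adversary *more* information lowers the price. A prescriber who sees $N_E$ can simulate the confounder for any hypothetical label. Each label's behaviour can then be reproduced in domains where surgery is the Bayes forecast.

Table 1: Prices for variants of the graph $X\leftarrow U\to Y\to Z\leftarrow X$, with $M=\{Y\}$ and $k\geq3$.

| Change to the graph | Class | Price |
|---|---|---|
| Remove $Y\to Z$ | sealed | $1$ |
| None | transparent | $k$ |
| Add an observed risk factor $W\to X$ | exposed | $\infty$ |
| Add $W\to X$ and $W\to Y$ | transparent | $k$ |
| Add $U\to Z$ | exposed | $\infty$ |

For binary targets, Theorem 1 already shows that transparent diagrams have price $1$ or $2$. In particular, the diagram of [12] has price exactly $2$. Part (iv), however, needs a third label. The next result, proved in Appendix C, identifies all exceptions with one mutable feature.

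**Theorem 3 (Binary targets)** *Let $k=2$ and $M=\{Y\}$ with $Y\neq X$, and let $F$ be the block of $X$. Suppose the diagram is not transparent. If the edge $Y\to X$ is the only route and $N_F\setminus\{Y\}\subseteq\mathrm{pa}(Y)$, the price is at most $8$. Otherwise it is infinite.*

We now compare surgery with the robust Bayes forecasts of [12]. Let $X$ be uniform on $\{0,1\}$, and let $P(Z=1\mid X,Y)$ be $t\in(0,1)$ if $Y=X$ and $1$ otherwise. The example of [12] is $t=\frac12$.

The outcome $Z=0$ reveals $X$. After $Z=1$, let the forecast give probability $\gamma$ to $X=Y$. Every $\gamma\in(0,1)$ is Bayes against some policy, so the forecast is minimax if its expected score given $X$ and $Y$ does not depend on $Y$. For Brier loss, this gives odds $\gamma/(1-\gamma)=\sqrt t$. For logarithmic loss it gives $\gamma^t=1-\gamma$, so the odds are at least $t\ln(1/\gamma)$, and $\gamma\to0$ as $t\to0$.

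Let $\tau$ be half of these odds. Consider a decision maker who pays $1$ for an untreated $X=1$ and $\tau$ for a treated $X=0$. Trusting the forecast, they treat after $Y=Z=1$, and lose $\tau/2$ under the policy $Y\equiv1$. A rule that treats after $Z=1$ exactly when $Y=0$ loses at most $t$ under every policy. For both scoring rules, the ratio $\tau/(2t)$ tends to infinity as $t\to0$. Surgery has odds $t$ and is $2$-robust throughout.

## 4. Conclusion

For three or more labels, the loss dependence found in [12] occurs on exactly the unsealed diagrams, and then costs at least a factor $k$ in the worst model. On the diagrams of Corollary 2, either surgery has the best possible loss-independent guarantee, or no fixed number of forecasts has any guarantee.

The price is a worst case over models and losses. Our lower bounds use large feature spaces and losses with a wide range, and they treat the confounder distributions as a fixed part of the model.

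Some cases remain open. With confounders and several mutable variables, a diagram can be neither transparent nor exposed, and then we prove only the lower bound $k$. Settling these diagrams appears related to value of information without perfect recall [1]. We also leave open the exact price in the cases where our upper bound is $k^2$ or $8$.

## Appendix A. Proof of Theorem 1

### A.1. Parts (i) and (ii)

Fix $L$ and put $\ell(x,n)=L(x,a_L(Q^{\mathrm s}(\cdot\mid n)))$. Call a policy $\beta$ *blind* if none of its kernels depends on $X$ or $U_D$ as a parent, and $X$, if mutable, has the uniform kernel.

A stable vertex outside $D$ has no parent in $\{X\}\cup U_D$. Hence, for blind $\beta$,

$$P_\beta(x,o)=c\,q(x,n)\,r_\beta(o).$$

Here $c=1$ if $X$ is stable and $c=1/k$ otherwise. The factor $r_\beta$ is the product of the kernels of all vertices outside $D\cup U_D\cup\{X\}$, summed over the remaining confounders. So $Q^{\mathrm s}$ is the conditional distribution of $X$ under $P_\beta$, and no decision rule does better against $\beta$. Therefore

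$$\mathbf E_\beta\,\ell(X,N)\le V_L.\tag{1}$$

In a sealed diagram, inactive mutable features are not ancestors of $D$, so they do not affect the distribution of $(X,N)$. Making their kernels uniform turns any policy into a blind one. This proves (i).

For (ii), fix a policy $\pi$ and a label $x$. In the kernel of each mutable feature, replace the argument $X$ by the constant $x$. If $X$ is mutable, also set $X\equiv x$. This does not decrease any probability $P(x,o)$. Inactive mutable features now have no effect on $(X,N)$, so make their kernels uniform.

Let $r(u,n)$ be the resulting product of the kernels outside $D\cup U_D\cup\{X\}$, summed over all variables except $U_D=u$ and $N=n$. Then

$$P_\pi(x,n)\le\sum_u r(u,n)\prod_Es_E(x,u_E,n_E).\tag{2}$$

For every block $E$ and every value $n_E$, independently draw $\tilde u_E(n_E)$ from $s_E(x,\cdot,n_E)/q_E(x,n_E)$, or arbitrarily if the denominator is zero. In each active kernel, replace the arguments from $U_E$ by the corresponding components of $\tilde u_E(n_E)$. Transparency ensures that the kernel still depends only on its parents.

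This defines a random blind policy $\beta$ with $P_\beta(x,n)=c\,q(x,n)\,r(\tilde u(n),n)$. The expectation of this quantity over $\tilde u$ is $c$ times the right-hand side of Equation (2). Since losses are nonnegative, Equation (1) gives

$$\sum_nP_\pi(x,n)\,\ell(x,n)\le V_L/c.$$

Summing over $x$ yields the bounds $k$ and $k^2$.

Finally, let $X$ be mutable, with no confounders or with $M=\{X\}$. For $j=0,\dots,k-1$, obtain $\pi_j$ from $\pi$ by replacing $x$ with $x+j \pmod k$ in all mutable kernels, including that of $X$. The product of the mutable kernels, averaged over $j$, depends on neither $x$ nor the confounders. So $Q^{\mathrm s}$ is the conditional distribution under $\bar P=\frac1k\sum_jP_{\pi_j}$. The Bayes loss of a mixture of policies is at most $V_L$, and $P_\pi\le k\bar P$. This gives the bound $k$.

### A.2. Tools for the Lower Bounds

Both lower bounds use models of the following form. There is a set of labels $\mathcal X'\supseteq\{1,2\}$ and a large number $K$. Each observation is either an *alarm* or *quiet*. Quiet observations have a *type* in a finite set $\Omega$, which has a marked subset $G$. There are numbers $p_x(\omega)>0$, for $x\in\mathcal X'$ and $\omega\in\Omega$, such that:

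- **(P1)** each alarm rules out some label in $\mathcal X'$, whatever the policy;
- **(P2)** $P_\pi(X=x,\text{ quiet of type }\omega)=p_x(\omega)\nu^\pi_x(\omega)$, with $\nu_x^\pi(\omega)\le1$;
- **(P3)** for $g\in G$ and $\omega\ne g$, some $x\in\mathcal X'$ has $p_x(\omega)\le p_x(g)/K$.

*The losses.* Choose $S\subseteq G$ and positive numbers $h_x$ and $w_{g,x}$. An action makes one choice for each $g\in S$, and the costs of these choices are added. The options for $g$ are:

- *hedge*, which costs $h_x/p_x(g)$ when $X=x\in\mathcal X'$;
- *bet against* some $x\in\mathcal X'$, which costs $w_{g,x}/p_x(g)$ when $X=x$, and zero otherwise.

Labels outside $\mathcal X'$ cost nothing. Bayes acts treat each $g$ separately, and break ties in favour of bets. (Adding a tiny constant to the cost of hedging has the same effect.)

Consider this rule for the choice at $g$. After an alarm, bet against an excluded label. After a quiet observation of type $g$, hedge. After any other type, bet against the label given by (P3). It shows that

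$$V_L\le\sup_\pi\sum_{x\in\mathcal X'}h_x\sum_{g\in S}\nu^\pi_x(g)+\frac{|\Omega|\,|S|\max w_{g,x}}{K}.\tag{3}$$

*The alarms.* A set $H$ of hidden vertices will carry labels. It contains $X$, whose label is its value. Certain observed members of $D$, each with a parent in $H$, are *testers*. A tester can stay quiet only if its parents in $H$ have equal labels. When it is not quiet, it displays those labels, and the observation is an alarm.

There will also be a set $H_0\subseteq H$, containing $X$, whose labels all equal $X$ whenever $X\in\mathcal X'$. Suppose $H$ is connected by $H_0$ and the testers' parent sets. Then a quiet observation with $X\in\mathcal X'$ forces all labels to equal $X$.

After an alarm, follow such connections from $X$ until the first tester that is not quiet. The observation determines this path, and the label displayed at its end equals $X$ whenever $X\in\mathcal X'$. So (P1) holds.

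In both models, each vertex on a chosen route, except the last, carries a *message* in $\{1,\dots,m\}$. Stable vertices copy the message of their predecessor. A policy is *honest* if the mutable interior vertices do so too. Vertices with no assigned role have a single state. We write $Q_1,\dots,Q_J$ for the published forecasts.

### A.3. Part (iii)

If $X$ is mutable, give all other vertices one state. Let one action cost $1$ on every label, and for each $x$ let another action cost $k-\eta$ on $x$ and zero elsewhere. Every forecast gives some label probability at most $1/k$, so it selects an action of the second kind. Then $R_L=k-\eta$ while $V_L\le1$. Let $\eta\to0$.

*The model.* Now let $X$ be stable. Some active $Y$ has a parent $T\in\{X\}\cup U_D$. Take a route from $Y$, ending at a vertex $Z$ in a block $E'$.

If $T=X$, then $Z\ne X$ by acyclicity. If $T\in U_E$, then $E'\ne E$ because the diagram is not exposed. In that case too $Z\neq X$. Otherwise $E$ would contain a child of $X$, which cannot be a parent of a vertex on the route, and the diagram would be exposed. So $Z$ is observed.

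A *chain* in a block is a sequence of hidden vertices in which each consecutive pair lies in the family of a member of the block. Choose a shortest chain in $E'$ from $X$ to a hidden parent of $Z$. If $T\ne X$, also choose a shortest chain in $E$ from $X$ to $T$. These exist by the definition of a block. Let $H$ be the set of their vertices.

A shortest chain can use the family of $X$ only in its first step, and $X$ lies in only one block. So that family is used at most once. Make the confounders in $H$ uniform on $\mathcal X$. If the family of $X$ is used, let $X$ copy the confounder concerned, and let these two vertices form $H_0$. Otherwise make $X$ uniform and put $H_0=\{X\}$.

The testers are $Z$ and the observed vertices whose families were used. All but $Z$ stay quiet exactly when their labels agree. If the labels at $Z$ all equal $x$ and its message is $g$, then $Z$ stays quiet with probability

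$$f_1(g)=K^{-g},\qquad f_2(g)=K^{g-m},\qquad f_x(g)=1\quad(x\ge3).$$

Take $\mathcal X'=\mathcal X$ and $\Omega=G=\{1,\dots,m\}$, the type being the message received by $Z$. Let $c$ be the probability that all labels equal $x$, which depends on neither $x$ nor the policy. Then (P1)–(P3) hold with $p_x=cf_x$. Moreover, $\nu_x^\pi$ is the distribution of the message given that all labels equal $x$, so it sums to one.

Since $Y$ sees $T$, an honest policy can send each label to any type it chooses. Under honest policies, there is just one quiet observation $o_g$ of type $g$.

*The loss.* Fix $\eta\in(0,1)$, put $m=kJ\lceil1/\eta\rceil^{kJ}$, and take $K\geq mkJ\max(k,1/\eta)/\eta$. For each $i$ and $g$, let $\theta^{i,g}\in\Delta_{\mathcal X}$ be proportional to $Q_i(x\mid o_g)/p_x(g)$. Round each coordinate up to a positive multiple of $\eta$.

By the pigeonhole principle, there are $kJ$ types with the same rounded vectors $t^1,\dots,t^J$. Name them $g(i,x)$, for $i\le J$ and $x\in\mathcal X$, and let them form $S$. Set

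$$h_x=\frac1k,\qquad w_{g(i,x),x}=\frac1{k\,t^i_x},\qquad w_{g(i,x),x'}=k\quad(x'\ne x).$$

Equation (3) gives $V_L\le1+\eta$.

Consider $Q_i$ and the choice for $g=g(i,x)$ at $o_g$. Up to a common positive factor, hedging has expected cost $1/k$, and betting against $x$ has expected cost $\theta^{i,g}_x/(kt^i_x)\le1/k$. So the decision maker bets.

If for some $x$ this bet is against a label $x'\neq x$, sending $x'$ to $g(i,x)$ gives loss at least $k$. Otherwise, send every $x$ to $g(i,x)$. By the Cauchy–Schwarz inequality,

$$R_L(Q_i)\ge\sum_x\frac1{k\,t^i_x}\ge\frac{k}{\sum_xt^i_x}\ge\frac k{1+k\eta}.$$

The same $L$ works for every $i$. Letting $\eta\to0$ proves (iii).

### A.4. Part (iv)

*The model.* Take $Y$, $E$ and a route that witness exposure. Let $Z$ be the end of the route and $y$ the message it receives.

If $Z\in E$, put $Z'=Z$ and $z=y$. Otherwise, give $W$ an extra component $z$, drawn independently and uniformly from $\{1,\dots,m\}$, and let $Z'$ be a member of $E$ whose family contains $W$.

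Each confounder in $U_D$ carries a label, which is $1$ with probability $\varepsilon\in(0,\frac12]$ and $2$ otherwise. Each confounder in $U_E$ also carries an independent uniform *index* in $\{1,\dots,m\}$. If $X$ is stable, it draws a private label in the same way, for use in its own test. Put

$$f_1(j)=K^{-3^j},\qquad f_2(j)=K^{3^j-3^m}.$$

Every member of $D$ runs a test, which it passes if all of the following hold.

1. The labels it sees have a common value $x\in\{1,2\}$.
2. If $x=1$, the indices it sees agree, and at $Z'$ they equal $z$.
3. At $Z$, an independent coin with success probability $f_x(y)$ succeeds. At $Z'$, another with success probability $f_x(z)$ succeeds.

Observed members of $D$ are testers, and stay quiet when they pass. A stable $X$ takes the value $x$ when it passes, and $3$ when it fails. A mutable $X$ keeps its $k$ states.

Take $\mathcal X'=\{1,2\}$ and $H=\{X\}\cup U_D$. Let $H_0$ consist of $X$ and, if $X$ is stable, its confounders. Then (P1) holds. The type of a quiet observation is $(y,z)$, and $G$ consists of the types $(j,j)$.

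Suppose first that $X$ is stable. On a quiet outcome with $X=x\in\{1,2\}$, all labels equal $x$. If $x=1$, all indices equal $z$, because $E$ is connected through its confounders. Multiplying the kernels shows that (P2) holds with

$$p_x(y,z)=c_xf_x(y)f_x(z),\qquad \nu_1^\pi(y,z)=\mu_{1,z}(y),\qquad\nu^\pi_2(y,z)=\mu_2(y),\tag{4}$$

for constants $c_x>0$. Here $\mu_{1,z}$ is the message distribution obtained by composing the kernels along the route, with all labels $1$, all indices $z$ and all testers quiet. The distribution $\mu_2$ is defined likewise, with labels $2$ and averaged over the indices. The kernels on the route cannot use the extra component of $W$, by the definition of exposure. This is why $\mu_2$ does not depend on $z$.

If $X$ is mutable, its kernel contributes a factor of at most one. The expressions for $\nu_x^\pi$ are then upper bounds, attained when $X\equiv x$. In either case,

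$$\sum_j\nu^\pi_2(j,j)\le1.\tag{5}$$

Property (P3) holds because $3^y+3^z=2\cdot3^j$ only if $y=z=j$.

Two honest policies will be needed. If $Y$ reports the index it sees, then $\nu^\pi_1(j,j)=1$ for all $j$ at once. If $Y\equiv j$, then $\nu^\pi_2(j,j)=1$. (A mutable $X$ is set to $1$ and $2$ respectively.) Under honest policies, there is just one quiet observation $o_j$ of type $(j,j)$.

*The loss.* Fix an integer $\rho\geq2$, and put $m=(J+1)\rho^{2J}$ and $K=\rho m^3$. For a *level* $\lambda\in\{1,\rho^2,\dots,\rho^{2J}\}$, set

$$(h_1,h_2)=(1/\lambda,\,1),\qquad(w_{g,1},w_{g,2})=(\rho/\lambda,\,\rho).$$

Write $\theta_x=Q_i(x\mid o_j)/p_x(j,j)$. At $o_j$, the forecast $Q_i$ leads to hedging on $(j,j)$ only if

$$\theta_1/\lambda+\theta_2<\rho\min(\theta_1/\lambda,\theta_2).$$

This forces $\theta_1/\theta_2\in(\lambda/\rho,\lambda\rho)$. These $J+1$ intervals are disjoint, so for each $j$ there is a level at which none of the $J$ forecasts hedges. Some level $\lambda$ has this property for at least $\rho^{2J}\ge\lambda$ values of $j$. Let $S$ consist of $\lambda$ of the corresponding types.

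Equations (3) and (5) give $V_L\le3$. Now fix $i$. If $Q_i$ leads to a bet against $2$ on some $(j,j)\in S$ at $o_j$, the policy $Y\equiv j$ gives loss at least $\rho$. Otherwise all these bets are against $1$, and reporting the index gives loss at least $\lambda\cdot\rho/\lambda=\rho$. So $R_L(Q_i)\ge\rho$ for every $i$, and $\rho$ was arbitrary. ■

## Appendix B. Proof of Corollary 2

Case (a) and the case $M=\{X\}$ follow directly from Theorem 1. The rest of (b) is contained in (c). For (c), it suffices to show that a diagram which is not transparent is exposed.

Let an active $Y$ read $E$, with $W\in N_E\setminus\mathrm{pa}(Y)$. If $W$ is stable, a route from $Y$ containing no other mutable vertex witnesses exposure. If $W$ is mutable, it has a child in $E$ and is therefore active. Then either $W=Y$, or $Y\to W$ by adjacency. Both give a route from $Y$ that ends in $E$.

For the last claim, let $Y\in M'\subseteq M$. Each block for $M'$ is contained in a block for $\{Y\}$. The sets $U_E$, $N_E$ and $D$ shrink accordingly, and if $Y$ is active for $M'$ then it is active for $\{Y\}$. Hence if all singleton diagrams are sealed, so is the diagram for $M'$, and the same holds for transparency. The claim follows from (b) and Theorem 1. ■

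## Appendix C. Proof of Theorem 3

*The finite case.* Write $n'$ for a value of $N\setminus\{Y\}$, and $b$ for its restriction to $N_F\setminus\{Y\}$. Put $q'(x,n')=\prod_{E\ne F}q_E$. Let $u$ denote the values of the parents of $Y$ in $U_F$, and let $\varphi(x,u,b,y)$ be $s_F$ summed over the rest of $U_F$.

All members of $F$ other than $X$ are parents of $Y$, so they precede both $Y$ and $X$. Therefore $\sum_x\varphi(x,u,b,y)$ does not depend on $y$. Let $A(b)$ be its sum over $u$. Define

$$\mathcal Y_2(b)=\{y:q_F(2,b,y)\ge A(b)/2\},\qquad e(b)=\sum_u\max_{y\in\mathcal Y_2(b)}\varphi(1,u,b,y),$$

considering only those $b$ for which $\mathcal Y_2(b)$ is nonempty. When $y\in\mathcal Y_2(b)$, issue a forecast proportional to

$$v(n')=\bigl(2e(b)\,q'(1,n'),\ A(b)\,q'(2,n')\bigr).$$

For the other values of $y$, use the same construction with the labels exchanged.

Let $r(o)$ be the product of the kernels outside $D\cup U_D\cup\{Y\}$, summed over the remaining confounders. The only child of $Y$ that is in $D$ or an ancestor of $D$ is $X$. So the sum of $r(o)$ over observations with given $(n',y)$ is a number $r(n')$ that does not depend on $y$.

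For any policy, and any fixed values of the other parents of $Y$, the sum of $\varphi(x,u,b,y)\pi(y\mid u,\dots)$ over $u$ and $y\in\mathcal Y_2(b)$ is at most $e(b)$ for $x=1$, and at most $A(b)$ for $x=2$. Hence

$$P_\pi\bigl(x,n',Y\in\mathcal Y_2(b)\bigr)\le r(n')v_x(n').$$

So these outcomes contribute at most

$$\Lambda=\sum_{n'}r(n')\min_a\sum_xv_x(n')L(x,a)$$

to the forecast's expected loss.

Let $\pi_1$ pick a maximizer in the definition of $e(b)$, which is possible because $Y$ sees $u$ and $b$. Then $\sum_u\varphi(1,u,b,y)\pi_1(y\mid u,b)=e(b)t(y\mid b)$ for some distribution $t(\cdot\mid b)$ on $\mathcal Y_2(b)$. Let $\pi_2$ draw $y$ from $t(\cdot\mid b)$.

The equal mixture of $P_{\pi_1}$ and $P_{\pi_2}$ gives $(x,o)$ probability at least $\frac14t(y\mid b)r(o)v_x(n')$. Every decision rule therefore loses at least $\Lambda/4$ against this mixture, so $\Lambda\le4V_L$. The remaining values of $y$ contribute at most another $4V_L$.

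*The infinite case.* By Appendix B the diagram is exposed. Start from the three-label model of Section A.4. We first modify it so that $X$ never fails when all labels are $2$. In that situation only a coin can make it fail, and we relocate each such coin.

Suppose $X=Z'\neq Z$. Let $W$ draw $z$ with probability proportional to $f_2(z)$. Let the coin at $X$ always succeed for label $2$, and succeed with probability proportional to $f_1(z)/f_2(z)$ for label $1$.

Suppose $X=Z$, and let $\phi_x(y)$ be the probability that its coins succeed. The condition of the finite case fails, so one of the following holds.

- Some route ends at an observed vertex. Copy $y$ along that route, and toss the coins at its end instead.
- There is a stable $W'\in N_F\setminus\mathrm{pa}(Y)$. (The last interior vertex of any longer route to $X$ is such a vertex.)

In the second case, let $W'$ draw an extra component $z'$ with probability proportional to $\phi_2(z')$. Let the coins at $X$ always succeed for label $2$, and succeed with probability proportional to $\phi_1(y)/\phi_2(y)$ for label $1$.

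For label $1$, also require $z'=y$. If $U_F$ is empty, $W'$ is a parent of $X$, which checks this directly. Otherwise give each member of $U_F$ a further uniform index. For label $1$, test that these indices agree, that they equal $y$ at $X$, and that they equal $z'$ at a member of $F$ whose family contains $W'$. Observations with $z'\ne y$ now rule out label $1$, and we count them as alarms.

These changes preserve (P1)–(P3), Equations (4) and (5), and the properties of the two honest policies, with new constants $c_x$. Now $X=3$ requires some drawn label to be $1$, so it has probability $O(\varepsilon)$ under every policy. With $m$ and $K$ fixed, $c_2$ stays bounded away from zero as $\varepsilon\to0$. The losses of Section A.4 are therefore uniformly bounded on label $2$.

Finally, let $X$ take the value $2$ instead of $3$ when it fails. This gives a binary model. It adds $O(\varepsilon)$ to our upper bound on $V_L$, and leaves the events used to bound $R_L(Q_i)$ from below unchanged. For small $\varepsilon$ we obtain $V_L\le4$ and $R_L(Q_i)\ge\rho$, with $\rho$ arbitrary. ■
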